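# Sharp Dimension Bounds for Norm Observable Operator Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Jaeger proved that every discrete stochastic process has a norm observable operator model (NOOM), but their theorem gives no control over the dimension. We determine how large the dimension may have to be when the minimal observable operator model (OOM) of the process has dimension $r$ and invertible operators. Neither stationarity nor irreducibility is assumed.

For all sufficiently large $r$, such a process either has no finite-dimensional NOOM or has a complex one of dimension at most $2^{\lfloor r/2\rfloor}+(r\bmod 2)$, and this value is attained. For real NOOMs we find the corresponding maximum up to an additive constant. For each individual process with a finite-dimensional NOOM, we determine the least dimension up to a factor $2^{o(r)}$. It follows that the existence of a finite-dimensional NOOM is decidable in this class. Without invertibility there is no bound in terms of $r$, even for $r=3$.

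## 1 Introduction and Overview

Observable operator models (Jaeger, 2000) describe a stochastic process by products of matrices. They generalize hidden Markov models (HMMs), but it is undecidable whether given matrices produce only nonnegative probabilities (Wiewiora, 2008). Norm observable operator models (Zhao and Jaeger, 2010) avoid this problem by computing probabilities as squared norms. The main theorem of Zhao and Jaeger provides a NOOM for every process, on a space that may be infinite-dimensional. They ask how the minimal NOOM dimension can be recognized, and how it compares with the minimal OOM dimension $r$.

Later work has supplied obstructions and lower bounds. Srinivasan et al. (2020) related NOOMs to uniform Born machines and gave HMMs without finite-dimensional NOOMs. Monràs and Winter (2016) studied the larger class of hidden quantum Markov models through invariant cones, and Fanizza et al. (2022) found OOMs outside even that class. Riechers and Elliott (2025) showed that a quantum model needs dimension at least $\sqrt r$, and Zonnios et al. (2024) derived spectral lower bounds. Glasser et al. (2019) proved separations for distributions of fixed length. These results give no *upper* bound on the least NOOM dimension when it is finite. Without such a bound, a search through increasing dimensions has no stopping rule.

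We obtain an optimal upper bound for *nonsingular* processes, those whose minimal OOM has invertible operators.

- For large $r$, the largest finite value of the minimal complex NOOM dimension is exactly $2^{\lfloor r/2\rfloor}+(r\bmod2)$. In the real case it is $2^{\lfloor r/2\rfloor}+O(1)$ or $2^{\lfloor r/2\rfloor+1}+O(1)$, according to $r\bmod 8$.
- Exponential growth has only one cause. A finite minimal dimension equals $2^{s/2+o(r)}$, where $\mathfrak{so}(1,s-1)$ is the largest Lorentz quotient of a Lie algebra attached to the OOM.
- The minimal NOOM dimension, including the value $\infty$, can be computed from the OOM.

Several ingredients are borrowed. Zariski closures were applied to quantum automata by Derksen et al. (2005). Clifford algebras as a source of exponential dimension go back to Tsirelson (1987); see also Prakash et al. (2018). Our removal of unitary tensor factors resembles the decomposition of Koashi and Imoto (2002) and is related to the dark subspaces of quantum trajectories (Benoist et al., 2024). The main additional difficulty is the transient part of a NOOM. We control it by a lemma on Lie algebras of nilpotent matrices (Lemma 5).

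Section 2 fixes notation and makes two reductions. Section 3 states and proves the main theorem. Section 4 treats computability and the role of the hypotheses, and Section 5 lists open problems. A count of highest weights is deferred to Appendix A.

## 2 A Review of OOMs and NOOMs

Let $O$ be a finite alphabet. A *process* is a function $P:O^*\to[0,1]$ with $P(\epsilon)=1$ and $P(x)=\sum_{a\in O}P(xa)$. For operators $\tau_a$ and a word $x=a_1\dots a_n$, we write $\tau_x=\tau_{a_n}\cdots\tau_{a_1}$.

An *OOM* of $P$ is a real linear system $(U,\{\tau_a\},w_0,\sigma)$ with $P(x)=\sigma\tau_xw_0$. Its least possible dimension is the *rank* $r$ of $P$. An OOM is minimal exactly when the vectors $\tau_xw_0$ span $U$ and the functionals $\sigma\tau_x$ span $U^*$. The minimal OOM is unique up to isomorphism and satisfies $\sigma\sum_a\tau_a=\sigma$.

A *NOOM* over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is a system $(V,\{\varphi_a\},u)$ on an inner product space over $\mathbb F$ such that
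$$\textstyle\sum_a\varphi_a^*\varphi_a=1,\qquad P(x)=\|\varphi_xu\|^2 .$$
Let $d_{\mathbb F}(P)\leqslant\infty$ be its least dimension. Clearly $d_{\mathbb C}\leqslant d_{\mathbb R}\leqslant2d_{\mathbb C}$.

All Zariski closures below are taken over $\mathbb R$, inside a general linear group. Recall that the Zariski closure of a semigroup of invertible matrices is a group.

**Definition 1** *A process of finite rank is* nonsingular *if all operators $\tau_a$ of its minimal OOM are invertible. In this case $G\subseteq GL(U)$ denotes the Zariski closure of $\{\tau_x\}$, and $\mathfrak g$ its Lie algebra. The* Lorentz index *$s(P)$ is the largest $s\geqslant3$ such that $\mathfrak{so}(1,s-1)$ is a quotient of $\mathfrak g$, or $0$ if there is none.*

By Levi's theorem such a quotient embeds in $\mathfrak{gl}(U)$, so $s(P)\leqslant r+1$.

### 2.1 Two reductions

By a *form* we mean a Hermitian form, or a quadratic form if $\mathbb F=\mathbb R$. We write its values as $X(v)$ and identify it with an operator when an inner product is given. Put $(\Phi X)(v)=\sum_aX(\varphi_av)$.

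**Lemma 1** *Let $\varphi_a$ be arbitrary operators on $\mathbb F^m$, and let $u\in\mathbb F^m$. If a process $P$ is a pointwise limit of functions $x\mapsto X(\varphi_xu)$ with $X\geqslant0$, then $d_{\mathbb F}(P)\leqslant m$.*

Proof: Restrict to the span of the vectors $\varphi_xu$. A positive semidefinite form is bounded in terms of its values on a basis. Hence the forms $X\geqslant0$ with $X(\varphi_xu)=P(x)$ for all $x$ make up a nonempty compact convex set. Since $P(x)=\sum_aP(xa)$, this set is invariant under $\Phi$, so it contains a fixed point $X$. The null space of $X$ is invariant under all $\varphi_a$. The quotient by it, with inner product $X$, is a NOOM of $P$. □

Call a finite-dimensional NOOM *regular* if its operators are invertible and the vectors $\varphi_xu$ span $V$. The next proof uses the minimal-rank device familiar from the theory of matrix semigroups.

**Lemma 2** *A finite-dimensional NOOM of least dimension for a nonsingular process is regular.*

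Proof: The spanning condition is clear. Choose a word $z$ for which $\varphi_z$ has least rank, and let $E$ be its range. By minimality of the rank, every $\varphi_z\varphi_x$ restricts to an invertible operator on $E$. The pairs $(h,g)=(\varphi_z\varphi_x|_E,\ \tau_z\tau_x)$ form a semigroup and satisfy
$$\|h\varphi_zu\|^2=\sigma g\tau_zw_0 .$$
This polynomial identity extends to the group that they generate. Put $h_0=\varphi_z|_E$ and $\psi_a=h_0^{-1}\varphi_z\varphi_a|_E$. The group contains $(\psi_xh_0^{-1},\tau_x\tau_z^{-1})$, so $P(x)=\|\psi_xh_0^{-1}\varphi_zu\|^2$. Lemma 1 now gives $E=V$. □

### 2.2 The joint group

Let $(V,\{\varphi_a\},u)$ be a regular complex NOOM of a nonsingular process. The complexification of a minimal real NOOM is one example. Let $H\subseteq GL(V)\times GL(U)$ be the Zariski closure of the pairs $(\varphi_x,\tau_x)$, with Lie algebra $\mathfrak h$. Every $h=(h_V,h_U)\in H$ satisfies
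$$\|\varphi_yh_V\varphi_xu\|^2=\sigma\tau_yh_U\tau_xw_0\qquad(x,y\in O^*).\tag{1}$$
Choosing bases among the $\varphi_xu$, the $\tau_xw_0$ and the $\sigma\tau_y$, we obtain a constant $C$ with
$$C^{-1}\|h_U\|\leqslant\|h_V\|^2\leqslant C\|h_U\|\qquad(h\in H).\tag{2}$$

The projection $H\to G$ has Zariski dense image, so it maps $\mathfrak h$ onto $\mathfrak g$. By (2) its kernel is compact.

A noncompact simple subalgebra of $\mathfrak g$ has a *unique* lift to $\mathfrak h$. Existence is Levi's theorem. For uniqueness, note that such an algebra has no nonzero homomorphism to the Lie algebra of a compact group. The automorphism group of the kernel has compact identity component, so every lift commutes with the kernel. Two lifts then differ by a homomorphism to the Lie algebra of the kernel, which is zero.

## 3 The Dimension of NOOMs

Let $N_{\mathbb F}(r)$ be the supremum of the finite values of $d_{\mathbb F}(P)$ over nonsingular processes of rank $r$, on all finite alphabets. Set $N_{\mathbb F}(0)=0$ and
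$$c_{\mathbb C}(r)=2^{\lfloor r/2\rfloor},\qquad c_{\mathbb R}(r)=\begin{cases}2^{\lfloor r/2\rfloor+1}&\text{if }r\equiv5,6,7\pmod 8,\\ 2^{\lfloor r/2\rfloor}&\text{otherwise.}\end{cases}$$

**Theorem 1** (i) *Every nonsingular process of rank $r\geqslant2$ that has a finite-dimensional NOOM satisfies*
$$\log_2d_{\mathbb F}(P)=\tfrac12s(P)+O(r^{6/7}\log r).$$

(ii) *For all sufficiently large $r$,*
$$N_{\mathbb C}(r)=2^{\lfloor r/2\rfloor}+(r\bmod2),\qquad c_{\mathbb R}(r)\leqslant N_{\mathbb R}(r)\leqslant c_{\mathbb R}(r)+O(1).$$
*The values $N_{\mathbb C}(r)$ and $c_{\mathbb R}(r)$ are attained by stationary processes on two letters.*

*All implied constants are absolute.*

The proof occupies the rest of this section. We first compress the recurrent part of a NOOM (Subsection 3.1) and then its transient part (Subsection 3.2). Next we show that a large Lorentz factor splits off from the process (Subsection 3.3). The estimates are assembled in Subsection 3.4. The notation of Subsection 2.2 remains in force.

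### 3.1 The recurrent subspace

Let $R\subseteq V$ be the sum of all irreducible invariant subspaces of the $\varphi_a$. The following facts are standard for quantum channels (compare Baumgartner and Narnhofer, 2012).

**Lemma 3** (a) *If $\rho_0>0$, the Cesàro limit $\rho$ of the sequence $\sum_{|y|=n}\varphi_y\rho_0\varphi_y^*$ has range $R$.*

(b) *For the system restricted to $R$, every Hermitian fixed point of $\Phi$ commutes with all $\varphi_a$.*

(c) *If $X$ is a $\Phi$-fixed form on $V$ and $p$ is any linear projection onto $R$, then $X(v)=\lim_n\sum_{|y|=n}X(p\varphi_yv)$.*

Proof: We have $\sum_a\varphi_a\rho\varphi_a^*=\rho$, so the range $S$ of $\rho$ is invariant. Work first with the restriction to $S$. A Hermitian fixed point $X$ satisfies
$$\textstyle\sum_a[X,\varphi_a]^*[X,\varphi_a]=\Phi(X^2)-X^2 .$$
The right side has trace zero against $\rho$, so $X$ commutes with the $\varphi_a$.

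If $e$ is the orthogonal projector onto an invariant subspace of $S$, then $\Phi e\geqslant e$. Taking the trace against $\rho$ gives $\Phi e=e$, so $e$ commutes with the $\varphi_a$. Thus $S$ is semisimple, and $S\subseteq R$. Conversely, each irreducible invariant subspace is the range of an invariant state, and $\rho_0$ dominates a positive multiple of that state. Hence $S=R$, which proves (a) and (b).

For the orthogonal projector $e'$ onto $R^\perp$ we have $\Phi e'\leqslant e'$. So $\operatorname{tr}(\rho_0\Phi^ne')$ decreases to $\operatorname{tr}(\rho e')=0$, that is, $\sum_{|y|=n}\operatorname{dist}(\varphi_yv,R)^2\to0$ for every $v$. Since $|X(v)-X(pv)|\leqslant C\|v\|\operatorname{dist}(v,R)$, the Cauchy–Schwarz inequality gives (c). □

**Top modules.** Let $H_R$ be the Zariski closure of $\{\varphi_x|_R\}$. It acts semisimply, so it is closed under the adjoint $\dagger$ of some auxiliary inner product $J$ on $R$ (Mostow, 1955). It has a Cartan decomposition $H_R=K\exp\mathfrak p$, with $K$ unitary and $\mathfrak p$ Hermitian for $J$. The ideal $\mathfrak l=[\mathfrak p,\mathfrak p]\oplus\mathfrak p$ is a direct sum of noncompact simple ideals and a central subspace of $\mathfrak p$. Its connected group $L$ is normal, and $H_R=KL$.

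Choose an Iwasawa decomposition $\mathfrak l=\mathfrak k\oplus\mathfrak a\oplus\mathfrak n$, a Cartan subalgebra $\mathfrak t\oplus\mathfrak a$ with $\mathfrak t\subseteq\mathfrak k$, and a compatible system of positive roots (Knapp, 2002, Chapter VI). For a weight $\lambda$, let $\lambda^\sharp$ be the weight equal to $2\lambda$ on $\mathfrak a$ and to $0$ on $\mathfrak t$.

Let $V_\lambda$ be the irreducible complex $\mathfrak l$-module with highest weight $\lambda$, with an inner product for which $\mathfrak p$ is Hermitian. Let $\Pi$ be the orthogonal projector onto the vectors killed by $\mathfrak n$, and define
$$\operatorname{Top}(V_\lambda)=\operatorname{span}_{\mathbb R}\{l\,\Pi\,l^\dagger\},$$
where $l$ runs over products of exponentials of elements of $\mathfrak l$.

The element $\Pi$ is killed by $\mathfrak n$ and by the centralizer of $\mathfrak a$ in $\mathfrak k$, and it has $\mathfrak a$-weight $2\lambda$. It is therefore a highest weight vector, and the complexification of $\operatorname{Top}(V_\lambda)$ is irreducible with highest weight $\lambda^\sharp$. This is the classical construction of spherical representations. A finite sum of translates of $\Pi$ is positive definite. Averaging it shows that $\operatorname{Top}(V_\lambda)$ has a nonzero $\mathfrak k$-fixed vector.

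**Theorem 2** *The auxiliary inner product can be chosen so that the isotypic decomposition $R=\bigoplus_iV_i\otimes E_i$ under $\mathfrak l$ has the following properties.*

(a) *Each $\varphi_a$ permutes the summands and acts on each as a tensor product whose second factor is unitary.*

(b) *The original form $\|\cdot\|^2$ on $R$ equals $\bigoplus_iX_i\otimes1$, with $0<X_i\in\operatorname{Top}(V_i)$.*

(c) *The span $W$ of the forms $\|\varphi_x\cdot\|^2$ on $R$ has dimension at most $r$. Each $\operatorname{Top}(V_i)$, regarded as a module of forms, is a quotient of $W$.*

(d) *Every simple ideal of $\mathfrak l$ is a quotient of $\mathfrak g$.*

Proof: The group $L$ generates the $\dagger$-algebra $\bigoplus_i\operatorname{End}(V_i)\otimes1$. A unitary operator normalizing this algebra permutes the summands and acts on them by tensor products of unitaries. Since $H_R=KL$, (a) follows.

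Represent forms by operators using $J$, and let $T=\bigoplus_i\operatorname{Top}(V_i)\otimes1$. All pairs $(\mathfrak a,\mathfrak n)$ are conjugate under $K\cap L$. Hence $H_R$ is generated by $L$ and by unitaries that normalize $\mathfrak a$ and $\mathfrak n$. The latter permute the projectors $\Pi_i\otimes1$. So $T$ is invariant under $H_R$, and hence under $\Phi$.

The Cesàro limit under $\Phi$ of a positive definite element of $T$ is a positive definite fixed form $X\in T$. By Lemma 3(b), $X(v)=\|Bv\|^2$ for an invertible $B$ commuting with $H_R$. Replace $J$ by $J(B^{-1}\cdot)$. This transports the whole construction by $B$ and turns $X$ into $\|\cdot\|^2$, which proves (b). The projection $W\to\operatorname{Top}(V_i)$ is equivariant and nonzero, hence onto.

To bound $\dim W$, apply Lemma 3(a) to $\rho_0=\sum_x\varphi_xuu^*\varphi_x^*$, where the $\varphi_xu$ run over a basis of $V$. The functions $y\mapsto\sigma\tau_yw$ form a finite-dimensional, hence closed, space. It follows that
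$$\operatorname{tr}(\varphi_y\rho\varphi_y^*)=\sigma\tau_y\bar w\qquad(y\in O^*)$$
for some $\bar w\in U$. Now use the original inner product on $R$, and send $X\in W$ to the function $x\mapsto\operatorname{tr}(X\varphi_x\rho\varphi_x^*)$. This map sends $\varphi_y^*\varphi_y$ to $x\mapsto\sigma\tau_y\tau_x\bar w$, so its rank is at most $r$.

Its kernel is a submodule of $W$. Since $H_R$ is reductive, there is an equivariant projection $\pi$ onto the kernel. The operator $e=\pi(1)$ is $\Phi$-fixed, so it commutes with all $\varphi_a$ and $\varphi_a^*$. Thus $\pi$ is multiplication by $e$, and $e^2=e$. As $\operatorname{tr}(e\rho)=0$, we get $e=0$. The kernel is therefore zero, which proves (c).

Finally, a simple ideal of $\mathfrak l$ is a noncompact simple quotient of $\mathfrak h$. The compact kernel of $\mathfrak h\to\mathfrak g$ maps to zero in it. This proves (d). □

Properties (c) and (d) restrict the highest weights that can occur. Appendix A derives the following estimate from them.

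**Lemma 4** *For $r\geqslant2$ we have $\sum_i\dim V_i\leqslant r^{r^2+1}$, and also $\sum_i\dim V_i\leqslant2^{s(P)/2+O(r^{4/5}\log^2r)}$.*

### 3.2 The transient part

We shall describe the rest of $V$ by polynomials on a unipotent group. They have at most $r$ variables and degree at most $r$, which by itself allows a space of exponential dimension. The next lemma shows that all but $o(r)$ of the variables have joint degree $o(r)$.

**Lemma 5** *Let $\mathfrak q$ be a Lie algebra of nilpotent operators on a real space $U$, where $\dim U\leqslant k^7$ and $\dim\mathfrak q\leqslant k^7$ for an integer $k$. Then $\mathfrak q$ has a linear subspace of codimension at most $2k^6$ all of whose elements satisfy $X^{4k^6}=0$.*

Proof: Put $m=k^3$ and $D=k^6$. By Engel's theorem there is a complete flag $U=U_0\supset U_1\supset\cdots$, continued by zero spaces, with $\mathfrak qU_i\subseteq U_{i+1}$. Let
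$$\bar U=\bigoplus_{0\leqslant i<D}U_{ik}/U_{(i+1)k}.$$
Every flag-preserving operator acts on $\bar U$, and every product of $k$ elements of $\mathfrak q$ acts as zero. For $v\ne0$, let $\bar v$ be its class in the summand with $v\in U_{ik}\setminus U_{(i+1)k}$.

Suppose that a subspace $\mathfrak b\subseteq\mathfrak q$ contains an element $Y$ with $Y^{4D}\ne0$. Choose $v$ with $Y^{4D}v\neq0$, and put $v_j=Y^jv$. For flag-preserving $X$ define
$$\beta(X)=(X\bar v_j)_{2D\leqslant j<4D},\qquad\text{and let}\quad\mathfrak b'=\mathfrak b\cap\ker\beta .$$

*First, the common kernel of $\mathfrak b'$ in $\bar U$ exceeds that of $\mathfrak b$ by at least $D$ dimensions.* The $v_j$ have distinct depths in the flag, so the $\bar v_j$ are linearly independent. There are only $D$ summands, so at least $D$ of the indices $2D\leqslant j<4D$ satisfy $Y\bar v_j=\bar v_{j+1}$. The corresponding $\bar v_j$ are killed by $\mathfrak b'$. They are independent modulo $\ker Y$, which contains the common kernel of $\mathfrak b$.

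*Second, $\dim\beta(\mathfrak q)\leqslant2k^5$.* Decompose $\mathfrak q$ into cyclic subspaces for the nilpotent operator $\operatorname{ad}Y$. At most $k^4$ of them have dimension greater than $m$. Since $\beta$ vanishes on $(\operatorname{ad}Y)^k\mathfrak q$, these contribute at most $k^5$ dimensions to the image.

The other cyclic subspaces lie in the space $Z$ of flag-preserving operators $X$ with $(\operatorname{ad}Y)^mX=0$. This space is stable under $X\mapsto YX$. Write right multiplication by $Y$ as left multiplication minus $\operatorname{ad}Y$, and expand its $j$-th power. This gives constants $c_{ji}$ such that
$$Xv_j=\sum_{0\leqslant i<m}c_{ji}\,Y^{j-i}Xv_i\qquad(X\in Z,\ j\geqslant m).\tag{3}$$
So $\beta|_Z$ factors through
$$Z'=\{(Xv_0,\dots,Xv_{m-1}):X\in Z\}\subseteq U^m,$$
a $Y$-stable space of dimension at most $k^{10}$. Decompose $Z'$ into cyclic subspaces for $Y$. On those of dimension at most $D$, the map $\beta$ vanishes by (3), because $j-i\geqslant D$. There are at most $k^4$ others. As $\beta(Y^kX)=0$, they contribute at most $k^5$ dimensions. This proves the second assertion.

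Now start from $\mathfrak b=\mathfrak q$ and replace $\mathfrak b$ by $\mathfrak b'$ as long as possible. By the first assertion there are at most $k$ steps. By the second, each step costs at most $2k^5$ dimensions. □

**Theorem 3** *With $k=\lceil r^{1/7}\rceil$,*
$$d_{\mathbb C}(P)\leqslant\sqrt r\,(r+1)^{12k^6}\sum_i\dim V_i .$$

Proof: Write $H=M\ltimes Q$, where $Q$ is the unipotent radical and $M$ is reductive (Mostow, 1956). The group $Q$ acts trivially on the semisimple module $R$. Choose an $M$-equivariant projection $p:V\to R$. For $v\in V$ define $f_v:Q\to R$ by $f_v(q)=p(q_Vv)$. Let $F$ be the span of the scalar components of all $f_v$, so that $f_v\in R\otimes F$.

The group $H$ acts on $Q\cong M\backslash H$ from the right. Explicitly, $q\cdot h=m^{-1}qmq_0$ if $h=mq_0$. Put $(\theta(h)f)(q)=f(q\cdot h)$. From $qh=m(q\cdot h)$ we obtain
$$f_{hv}=(h|_R\otimes\theta(h))f_v.\tag{4}$$
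In particular $F$ is invariant under $\theta$.

*The dimension of $F$.* Let $\mathfrak q$ be the Lie algebra of $Q$, and suppose that $X\in\mathfrak q$ has $\sigma X_U=0$. By (1), each polynomial curve $\exp(tX_V)\varphi_xu$ has constant norm, and so is constant. Thus $X_V=0$, and then $X_U=0$ by (2). Hence $\mathfrak q$ acts faithfully on $U$, and $\dim\mathfrak q\leqslant r$.

Let $\mathfrak q'$ be the subspace given by Lemma 5, and let $\mathfrak q''$ be a complement. A function $f\in F$ is a polynomial on $Q$. It is determined by
$$(X'',X')\mapsto f(\exp X''\exp X'),\qquad X''\in\mathfrak q'',\ X'\in\mathfrak q',$$
because these products cover a neighbourhood of the identity. By (2), this polynomial has degree at most $r$ in the at most $2k^6$ coordinates of $X''$. It has degree at most $4k^6$ in the at most $r$ coordinates of $X'$. Therefore
$$\dim F\leqslant(r+1)^{6k^6}.\tag{5}$$

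*The smaller model.* Put $V'=\bigoplus_iV_i$ and $X=\bigoplus_iX_i$. Let $\varphi'_a$ be the operator on $V'$ obtained by deleting the unitary factors in Theorem 2(a). On $V'\otimes F$ define
$$\psi_a=\varphi'_a\otimes\theta(\varphi_a,\tau_a),\qquad A=X\otimes\delta,$$
where $\delta$ is the form $f\mapsto|f(1)|^2$. Fix any inner product on $F$. Take the component of $f_u$ in $V_i\otimes E_i\otimes F$, form its rank-one operator, trace out $E_i$, and sum over $i$. This gives an operator $\rho'\geqslant0$ on $V'\otimes F$. By (4) and Theorem 2(a,b),
$$\|p\varphi_xu\|^2=\operatorname{tr}(\psi_x^\dagger A\psi_x\,\rho')\qquad(x\in O^*).\tag{6}$$

By Theorem 2(c), the forms $\psi_x^\dagger A\psi_x$ span a space of dimension at most $r(\dim F)^2$. We apply the rank reduction of Barvinok (1995) and Pataki (1998). The set of all $\rho'\geqslant0$ satisfying (6) is closed and convex and contains no line, so it has an extreme point. The rank $j$ of this point satisfies $j^2\leqslant r(\dim F)^2$, for otherwise a nonzero Hermitian perturbation on its range would preserve (6).

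Purify this extreme point to a vector $u'\in V'\otimes F\otimes\mathbb C^j$. For each $n$, the function $x\mapsto\sum_{|y|=n}\|p\varphi_y\varphi_xu\|^2$ is then a positive semidefinite form evaluated at $(\psi_x\otimes1)u'$. These functions converge to $P$ by Lemma 3(c). Lemma 1 gives $d_{\mathbb C}(P)\leqslant j\dim V'\dim F$, and (5) finishes the proof. □

### 3.3 Lorentz processes

Let $s\geqslant15$, and let $\eta$ be the bilinear form of signature $(1,s-1)$ on $\mathbb R^s$. We use the following standard facts (Knapp, 2002; Lawson and Michelsohn, 1989, Chapter I).

1. The natural module is the only nontrivial irreducible complex module of $\mathfrak{so}(1,s-1)$ of dimension less than $s(s-1)/2$. The standard boost generator has eigenvalues $0,\pm1$ on it.
2. The largest eigenvalue of this generator on an irreducible module is $1/2$ exactly for the spin modules. For odd $s$ there is one spin module. For even $s$ there are two of equal dimension, and Lorentz transformations of determinant $-1$ exchange them. Their total dimension is $c_{\mathbb C}(s)$. They are of quaternionic type exactly when $s\equiv5,6,7\pmod8$.
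3. Consider the Clifford algebra over $\mathbb F$ generated by anticommuting $\gamma_1,\dots,\gamma_{s-1}$ with $\gamma_i^2=1$. The sum of its irreducible modules, each taken once, has dimension $c_{\mathbb F}(s)$. The $\gamma_i$ can be taken self-adjoint on it.

**Definition 2** *A* Lorentz process of order $s$ *is a process with an OOM on $\mathbb R^s$ of the following kind. Each $\tau_a$ is a positive multiple of a Lorentz transformation preserving the closed forward cone, $w_0$ lies in this cone, and $\sigma$ is nonnegative on it.*

**Lemma 6** *A Lorentz process of order $s\geqslant15$ has $d_{\mathbb F}\leqslant c_{\mathbb F}(s)$.*

Proof: On the module of Fact 3 define
$$\zeta(v)=\big(\|v\|^2,\langle v,\gamma_1v\rangle,\dots,\langle v,\gamma_{s-1}v\rangle\big).$$
Every combination of the $\gamma_i$ with a real unit coefficient vector is a self-adjoint involution. So $\zeta(v)$ lies in the forward cone.

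An orthogonal change of the $\gamma_i$ only permutes the irreducible modules, so it is implemented by a unitary operator (an orthogonal one if $\mathbb F=\mathbb R$). The operators $\exp(t\gamma_1/2)$ implement boosts. Hence there are operators $\varphi_a$ with $\zeta(\varphi_av)=\tau_a\zeta(v)$.

The two eigenspaces of $\gamma_1$ have dimension $c_{\mathbb F}(s)/2>s-2$. Choose unit vectors $v_\pm$ in them with $v_-\perp\gamma_iv_+$ for all $i\geqslant2$. For real $\alpha,\beta$,
$$\zeta(\alpha v_++\beta v_-)=(\alpha^2+\beta^2,\ \alpha^2-\beta^2,\ 0,\dots,0).$$
After rotations these vectors fill the cone, so $w_0=\zeta(u)$ for some $u$. Now $P(x)=\sigma\zeta(\varphi_xu)$, and Lemma 1 applies. □

**Theorem 4** *Let $P$ be nonsingular of rank $r$, with a regular complex NOOM on $V$. Suppose that $\mathfrak{so}(1,s-1)$ is a quotient of $\mathfrak g$, where $s\geqslant15$ and $s>r/2$. Then*
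$$d_{\mathbb F}(P)\leqslant c_{\mathbb F}(s)+N_{\mathbb F}(r-s).$$
*Moreover, this quotient lifts to an ideal $\mathfrak s$ of $\mathfrak h$ normalized by $H$. If $s<r$, then $V$ contains a nonzero vector killed by $\mathfrak s$.*

Proof: *Splitting the OOM.* By Levi's theorem, $\mathfrak g=\mathfrak s\oplus\mathfrak i$, where $\mathfrak s\cong\mathfrak{so}(1,s-1)$ is a subalgebra and $\mathfrak i$ is an ideal. By Fact 1, $U=U'\oplus U''$ as an $\mathfrak s$-module, with $U'$ natural and $U''$ trivial. Thus $\mathfrak{gl}(U)$ is the sum of the following four isotypic components:

- $\mathfrak s$ itself;
- the traceless $\eta$-symmetric operators on $U'$;
- the off-diagonal blocks, which are copies of the natural module;
- the trivial part $\mathbb R1_{U'}\oplus\mathfrak{gl}(U'')$.

Any part of $\mathfrak g$ in the second or third component lies in $\mathfrak i$. The second cannot occur, because its brackets span $\mathfrak s$. A copy of the natural module consists of operators
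$$X_e(v'+v'')=\ell(v'')\,e+\eta(e,v')\,b\qquad(e\in U'),$$
where $b\in U''$ and $\ell\in U''^*$ are fixed and not both zero. The bracket $[X_e,X_{e'}]$ vanishes on $U''$ and acts on $U'$ as $\ell(b)\big(\eta(e',\cdot)e-\eta(e,\cdot)e'\big)$. If the copy lies in $\mathfrak g$, this bracket lies in $\mathfrak s\cap\mathfrak i=0$, so $\ell(b)=0$. For a null vector $e\neq0$ we then have $X_e\ne0$ and $X_e^2=0$. But (1) gives $\sigma\tau_y(1+tX_e)\tau_xw_0\geqslant0$ for all $t,x,y$, which forces $X_e=0$. So the third component does not occur either.

Hence $\mathfrak s$ is an ideal of $\mathfrak g$. Every other simple ideal lies in $\mathfrak{gl}(U'')$, and none of them is isomorphic to $\mathfrak s$ because $\dim U''<s$. So $G$ normalizes $\mathfrak s$. It therefore preserves $U'$ and $U''$, and acts on $U'$ by multiples of Lorentz transformations. The unique lift of $\mathfrak s$ to $\mathfrak h$, which we also call $\mathfrak s$, is normalized by $H$.

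Write $w_0=w'+w''$, and correspondingly $P=P'+P''$. Both terms satisfy the summation rule. The restricted OOMs are minimal, of dimensions $s$ and $r-s$.

*The first term.* By (1), $\sigma g\tau_xw'\geqslant-P''(x)$ for all $g$ in the identity component of the Lorentz group. Take $g$ to be a boost with parameter $t$ between two rotations, divide by $\exp t$, and let $t\to\infty$. We obtain
$$\sigma(e)\,\eta(e',\tau_xw')\geqslant0$$
for all forward null vectors $e,e'$. Choose the forward direction so that $\sigma(e)>0$ for some such $e$. Then all $\tau_xw'$ lie in the forward cone. Since $w'\ne0$, the $\tau_a$ preserve this cone and $\sigma$ is nonnegative on it. So $P'$ is a positive multiple of a Lorentz process.

*The second term.* Let $X^0$ be the $\mathfrak s$-invariant component of the form $\|\cdot\|^2$ on $V$. It is $\Phi$-fixed, because $H$ normalizes $\mathfrak s$. Comparing invariant components in (1) gives $P''(x)=X^0(\varphi_xu)$.

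Each $\operatorname{Top}(V_i)$ is irreducible under $\mathfrak l$, so $\mathfrak s$ acts on it either trivially or without invariant vectors. By Theorem 2(b), $X^0|_R$ is therefore a sum of some of the forms $X_i\otimes1$. In particular it is positive semidefinite, and Lemma 3(c) gives $X^0\geqslant0$ on all of $V$.

If $s<r$, Lemma 1 now shows that $P''$ is a positive multiple of a nonsingular process of rank $r-s$ with a finite-dimensional NOOM. A mixture of processes is generated by the direct sum of their NOOMs, so Lemma 6 gives the stated inequality.

Finally, if $s<r$ then $X^0\ne0$. The noncompact simple algebra $\mathfrak s$ acts by skew-Hermitian operators, hence trivially, on $V/\ker X^0$. By complete reducibility it kills a nonzero vector of $V$. □

**Lemma 7** *For every $s\geqslant15$ there is a stationary Lorentz process $\Lambda_s$ on $\{0,1\}$, of order and rank $s$, such that $\mathfrak{so}(1,s-1)$ is a quotient of $\mathfrak g$ and $\det\tau_0<0$.*

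Proof: Let $\mathfrak c$ be the Cartan subalgebra spanned by a boost and by commuting plane rotations. Choose $g_1\in\exp\mathfrak c$ with nonzero boost and with angles that, together with $\pi$, are rationally independent. The Zariski closure of its powers has Lie algebra $\mathfrak c$.

Only finitely many subalgebras contain $\mathfrak c$, since each is determined by a set of roots. Consider the connected manifold of forward Lorentz transformations $g$ of determinant $-1$. For each proper subalgebra containing $\mathfrak c$, those $g$ for which it also contains $g\mathfrak cg^{-1}$ form a proper analytic subset, by simplicity. Choose $g_0$ outside these subsets. The Zariski closure of the group generated by $g_0,g_1$ then has Lie algebra $\mathfrak{so}(1,s-1)$.

By the Perron–Frobenius theorem for cones, $g_0+g_1$ has an eigenvector $w_0$ in the forward cone and a left eigenvector $\sigma$ in the dual cone, with the same eigenvalue $t>0$. If $w_0$ were on an extreme ray, both $g_a$ would preserve that ray, contrary to irreducibility. So $w_0$ is interior, and we can normalize $\sigma w_0=1$. The operators $\tau_a=g_a/t$ define a stationary process. They act irreducibly, so the OOM is minimal. □

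### 3.4 Completing the proof of Theorem 1

*Part (i).* The upper bound follows from Theorem 3, Lemma 4 and $d_{\mathbb R}\leqslant2d_{\mathbb C}$. For the lower bound we may assume that $s=s(P)$ satisfies $s\geqslant15$ and $s(s-1)/2>r$, since otherwise $s=O(\sqrt r)$. Lift $\mathfrak{so}(1,s-1)$ to $\mathfrak h$. By Fact 1, the boost generator has largest eigenvalue $1$ on $U$. By (2), its largest eigenvalue on $V$ is $1/2$. So $V$ contains a spin module, and $\dim V\geqslant2^{s/2-1}$.

*Part (ii), upper bounds.* If $s\leqslant r/2$, part (i) gives $d_{\mathbb F}(P)\leqslant2^{r/4+o(r)}$, which is less than $c_{\mathbb F}(r)$ for large $r$. If $s>r/2$, we use Theorem 4. Here part (i) gives
$$N_{\mathbb F}(r-s)\leqslant2^{r/4+o(r)}\leqslant\tfrac12c_{\mathbb F}(r)$$
for large $r$.

Over $\mathbb C$, we have $c_{\mathbb C}(s)\leqslant\frac12c_{\mathbb C}(r)$ for $s\leqslant r-2$. The remaining cases $s=r$ and $s=r-1$ give the bounds $c_{\mathbb C}(r)$ and $c_{\mathbb C}(r-1)+1$, because processes of rank one are i.i.d. and $N_{\mathbb F}(1)=1$. The larger of these bounds is $2^{\lfloor r/2\rfloor}+(r\bmod2)$.

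Over $\mathbb R$, the function $c_{\mathbb R}$ is nondecreasing and $c_{\mathbb R}(r-4)\leqslant\frac12c_{\mathbb R}(r)$. Hence $N_{\mathbb R}(r)\leqslant c_{\mathbb R}(r)+\max_{j\leqslant3}N_{\mathbb R}(j)$.

*Part (ii), lower bounds.* By Lemma 6, $\Lambda_r$ has a finite-dimensional NOOM. As in part (i), every regular NOOM of it contains a spin module. If $r$ is even, it contains both, because $\varphi_0$ normalizes $\mathfrak s$ by Theorem 4 and induces the same automorphism as $\tau_0$. In the complexification of a real NOOM, modules of quaternionic type have even multiplicity. Thus $d_{\mathbb F}(\Lambda_r)=c_{\mathbb F}(r)$ for both fields.

For odd $r$, take the equal mixture of $\Lambda_{r-1}$ and the fair coin process. Its OOM is the sum of two nonisomorphic irreducible modules, so the mixture is nonsingular of rank $r$. It is stationary and has a finite-dimensional NOOM. Every regular NOOM of it contains both spin modules and, by Theorem 4, a trivial module. Its dimension is therefore at least $2^{(r-1)/2}+1$. This completes the proof of Theorem 1. □

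## 4 On the Scope of the Bound

The bound supplies the missing stopping rule.

**Theorem 5** *Given a minimal system $(\mathbb R^r,\{\tau_a\},w_0,\sigma)$ with rational entries and invertible operators, one can decide whether $x\mapsto\sigma\tau_xw_0$ is generated by a finite-dimensional NOOM over $\mathbb F$. If so, one can compute the least dimension. The input need not be known to define a process.*

Proof: The case $r=1$ is immediate. For $r\geqslant2$, Theorem 3 and the first estimate of Lemma 4 give an explicit bound for the dimensions $m$ that need to be tried. A NOOM of dimension $m$ yields a linear system of dimension at most $m^2$. This system agrees with the input on all words if it does so on words of length less than $r+m^2$. For each $m$, existence is therefore a finite system of polynomial equations over $\mathbb R$, which is decidable (Tarski, 1951). □

The transient part treated in Subsection 3.2 carries substantial information. It already contains the classical sum-of-squares problem.

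**Theorem 6** *Let $f$ be a polynomial probability density on $[0,1]^n$. Let $P$ be the process, over $O=\{0,1\}^n$, of the successive binary digits of a point with density $f$. Then $P$ is nonsingular. It has a finite-dimensional NOOM if and only if $f$ is a sum of squares of real polynomials.*

Proof: On polynomials of degree at most $\deg f$, put $(\tau_ag)(\xi)=2^{-n}g((a+\xi)/2)$. Let $w_0=f$, and let $\sigma$ be integration over the cube. This is an OOM of $P$ with invertible operators, and the minimal OOM is a subquotient of it.

If $f=\sum_ig_i^2$, take tuples of polynomials of bounded degree with the $L^2$ norm on the cube. Then $u=(g_i)_i$ and $(\varphi_ag)(\xi)=2^{-n/2}g((a+\xi)/2)$ form a NOOM.

Conversely, take a regular NOOM and form $H$ with the polynomial OOM. Identity (1) still holds. Since $\tau_0^{-1}\tau_a$ is translation by $a/2$, the image of $\mathfrak h$ contains all partial derivatives. By the Jordan decomposition they have nilpotent lifts $X_1,\dots,X_n$. Therefore
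$$2^{nk}\big\|\varphi_0^k\exp(t_1X_1)\cdots\exp(t_nX_n)u\big\|^2=\int_{[0,1]^n}f(t+2^{-k}\xi)\,d\xi$$
is a sum of squares of polynomials in $t$. Sums of squares of bounded degree form a closed cone, so we may let $k\to\infty$. □

Nonsingularity, on the other hand, cannot be dropped.

**Theorem 7** *Among stationary binary processes of rank at most three, the finite values of $d_{\mathbb F}(P)$ are unbounded.*

Proof: For $n\geqslant3$ put
$$f_n(j)=\cos\frac\pi n-\cos\frac{(2j+1)\pi}n\geqslant0 .$$
Let $P$ be the stationary renewal process in which a gap of $j$ zeros between consecutive ones has probability proportional to $2^{-j}f_n(j)$. After any word, the distribution of the remaining gap lies in the span of $2^{-j}$, $2^{-j}\cos(2\pi j/n)$ and $2^{-j}\sin(2\pi j/n)$. So the rank is at most three.

The probability that a gap ends after $j$ zeros, given that it has lasted this long, is periodic in $j$. Hence $P$ is a finite mixture of processes generated by a finite automaton whose next state is determined by its present state and output. Taking square roots of the transition probabilities and applying Lemma 1 shows that $d_{\mathbb F}(P)<\infty$.

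A NOOM of dimension $m$ expresses $P(10^i0^j1)$ as $\operatorname{tr}(A_iB_j)$ with positive semidefinite $m\times m$ matrices $A_i,B_j$. Up to positive row and column factors, these numbers form the matrix $[f_n(i+j)]_{0\leqslant i,j<n}$, which is the slack matrix of the regular $n$-gon. Gouveia et al. (2013, Theorem 3.3 and Corollary 4.18) show that the size of a real positive semidefinite factorization of the slack matrix of an $n$-gon tends to infinity with $n$. A complex factorization gives a real one of twice the size, so $m\to\infty$. □

## 5 Conclusion

For nonsingular processes, the existence theorem for NOOMs has a sharp quantitative counterpart. If a finite dimension suffices at all, then for large rank $r$ the complex dimension $2^{\lfloor r/2\rfloor}+(r\bmod2)$ suffices, and no smaller number does so in general. A NOOM can thus be exponentially less compact than an OOM, but in this class that happens only in the presence of a large Lorentz factor.

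Three questions remain open.

- We have not computed the threshold in Theorem 1(ii). Does the formula for $N_{\mathbb C}(r)$ hold for every $r\geqslant2$?
- What is the correct order of the error term in Theorem 1(i)?
- Is the existence of a finite-dimensional NOOM decidable for singular processes? By Theorem 7, a dimension bound in terms of the rank alone cannot settle this.

## A Proof of Lemma 4

Let $\lambda_i$ be the highest weight of $V_i$. By Theorem 2(c), the weights $\lambda_i^\sharp$ take at most $r$ values, and each is the highest weight of a module of dimension at most $r$. Fix one such value $\mu$. It suffices to bound the sum of $\dim V_\lambda$ over all dominant integral $\lambda$ with $\lambda^\sharp=\mu$. The central character of $\lambda$ is determined by $\mu$.

Write $\lambda^\sharp=\lambda+\bar\lambda$, where the bar changes the sign on $\mathfrak t$. Let $\vartheta$ be the highest root of a simple factor of $\mathfrak l_{\mathbb C}$. Since $\mathfrak l$ has no compact simple ideal, $\vartheta$ does not vanish on $\mathfrak a$, so $\bar\vartheta$ is a positive root. Hence the coefficients $n_j$ of $\lambda$ in the fundamental weights of this factor satisfy
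$$\textstyle\sum_jn_j\leqslant\langle\lambda,\vartheta^\vee\rangle\leqslant\langle\mu,\vartheta^\vee\rangle\leqslant r-1.\tag{7}$$
In particular, $\lambda$ vanishes on every simple ideal of $\mathfrak l$ on which $\mu$ vanishes.

The module with highest weight $\mu$ is a tensor product over the remaining simple ideals $\mathfrak s_t$. The dimensions $r_t\geqslant2$ of its factors satisfy $\prod_tr_t\leqslant r$, so there are at most $\log_2r$ factors. The sum to be bounded is $\prod_tS_t$, where $S_t$ is the corresponding sum for $\mathfrak s_t$.

Let $\ell$ be the rank of $(\mathfrak s_t)_{\mathbb C}$. By (7), $S_t$ has at most $r^\ell$ terms, and each factor in Weyl's dimension formula is at most $r$. Hence
$$S_t\leqslant r^{\dim\mathfrak s_t}.\tag{8}$$
The sum of the $\mathfrak s_t$ acts faithfully in dimension at most $r$, so $\sum_t\dim\mathfrak s_t\leqslant r^2$. This proves the first estimate.

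For the second estimate we may assume that $r$ is large. If $\ell\leqslant r^{2/5}$, then (8) gives $\log_2S_t=O(r^{4/5}\log r)$.

Suppose instead that $\ell>r^{2/5}$. Then $(\mathfrak s_t)_{\mathbb C}$ consists of one or two isomorphic classical factors of large rank, and $r_t<\ell^{5/2}$. Up to duality, the only nontrivial irreducible modules of such a factor of dimension $o(\ell^3)$ are the natural module, the adjoint module, and the nontrivial constituents of the exterior and symmetric squares. This follows from Weyl's formula; see also Lübeck (2001). Their highest weights take values at most $2$ on $\vartheta^\vee$.

By (7), $\lambda$ is therefore a sum of at most four fundamental weights on $\mathfrak s_t$. Every fundamental module has dimension at most $2^{2\ell+1}$, so $\log_2S_t=O(\ell)$. Moreover $\ell=O(\sqrt r)$, unless $(\mathfrak s_t)_{\mathbb C}$ is simple and its factor is the natural module or its dual.

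In this last case, recall that a top module has a nonzero $\mathfrak k$-fixed vector. Consider the noncompact classical real forms of large rank. The natural modules of $\mathfrak{sl}_n(\mathbb R)$, $\mathfrak{sl}_n(\mathbb H)$, $\mathfrak{su}(p,q)$, $\mathfrak{sp}_{2n}(\mathbb R)$, $\mathfrak{sp}(p,q)$, $\mathfrak{so}^*(2n)$, and of $\mathfrak{so}(p,q)$ with $p,q\geqslant2$, have no such vector. Thus $\mathfrak s_t=\mathfrak{so}(1,r_t-1)$. By Fact 2 of Subsection 3.3, the possible $V_\lambda$ are its spin modules, so $S_t\leqslant2^{r_t/2}$. By Theorem 2(d), $r_t\leqslant s(P)$.

At most one factor has $r_t>\sqrt r$. Summing $\log_2S_t$ over the at most $\log_2r$ factors therefore gives at most $s(P)/2+O(r^{4/5}\log^2r)$. The at most $r$ choices of $\mu$ are absorbed in the error term. □
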